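# Random Matrices with a Planted Intersection and the Sharp Query Complexity of Asymmetric Eigenvector Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhang showed that, for a fixed eigen-gap $\gamma$ and a sufficiently large dimension $d$, approximating the top eigenvector of an asymmetric matrix $M$ takes $\Omega(\gamma^{-1}\log d)$ products with $M$. We study a different random matrix, built from two subspaces with a planted intersection. We obtain (i) its eigen-gap and a bound on its eigenvector condition number; (ii) its exact conditional law after adaptive queries; (iii) a bound on the speed at which queries can approach the intersection.

As an application, we prove that the power method is optimal including its leading constant, even against algorithms that also multiply by $M^*$. For accuracy $\epsilon$ and eigenvector condition number $\kappa\to\infty$, the complexity is $(1+o(1))\log(\kappa\sqrt d/\epsilon)/\log\frac1{1-\gamma}$, provided that this is $o(d)$, that $\epsilon$ is below an absolute constant, and that $\log(1/\gamma)=o(\log(\kappa d/\epsilon))$. For arbitrarily small gaps and $\epsilon\lesssim\sqrt\gamma$, it is $\Theta(\min\{d,\gamma^{-1}\log(\kappa d/\epsilon)\})$. The results extend to $r$-dimensional eigenspaces.

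## 1. Introduction

The power method approximates the top eigenvector of a diagonalizable matrix with $O(\gamma^{-1}\log(\kappa d/\epsilon))$ matrix-vector products. For symmetric matrices, Krylov methods replace $\gamma$ by $\sqrt\gamma$ [12]. Chen and Zhang [4] used a deformed i.i.d. matrix to show that no such acceleration is available for asymmetric matrices accessed through $v\mapsto Mv$.

Their bound leaves open the leading constant, the dependence on $\kappa$ and on very small $\epsilon$, the required dimension, the case of several eigenvectors, and the value of access to $M^*$. We address these questions with a single random matrix model.

**Article Structure.** The rest of this section describes the results, the techniques, earlier work and notation. Section 2 states the properties of the random matrix. Section 3 derives the lower bound, and Section 4 gives the upper bound. Sections 5 and 6 contain the deferred proofs, and Section 7 concludes. The standard facts we use are stated in the appendix.

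### 1.1 Properties of Random Matrices with a Planted Intersection

Let $E$ be a known subspace, and let $F$ be a random subspace of dimension $d/2$ that meets $E$ in a hidden subspace $U$. With $\lambda=1/(1-\gamma)$, we consider
$$N=(2P_F-I)(\lambda P_E-\lambda^{-1}P_{E^\perp}).$$
We prove three properties.

1. **Eigenvalue outlier.** For a suitable $\dim E$, the matrix $N$ equals $\lambda I$ on $U$, its other eigenvalues lie in the unit disk, and its eigenvector condition number is bounded.
2. **Conditional law.** After adaptive queries, $U$ has an explicit density on a Grassmannian.
3. **Growth of the overlap.** A determinant measuring the progress towards $U$ grows in expectation by a factor of at most about $\lambda^2$ per query. This is the rate of the power method.

### 1.2 Application: A Sharp Lower Bound for Eigenvector Approximation

**Theorem 1.1** (Main theorem, informally). *Let $Q$ be the number of products with $M$ or $M^*$ needed to approximate the top eigenvector to accuracy $\epsilon$, over real $d\times d$ matrices with eigen-gap at least $\gamma\in(0,1/2]$ and eigenvector condition number at most $\kappa$. There is an absolute constant $C$ such that the following hold.*

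*(a) If $\kappa\to\infty$, $\epsilon\le1/C$, $\log(1/\gamma)=o(\log(\kappa d/\epsilon))$ and $\gamma^{-1}\log(\kappa d/\epsilon)=o(d)$, then*
$$Q=(1+o(1))\,\frac{\log(\kappa\sqrt d/\epsilon)}{\log\frac1{1-\gamma}} .$$

*(b) For all $d,\kappa\ge C$ and $\epsilon\le\sqrt\gamma/C$,*
$$Q=\Theta\Big(\min\Big\{d,\ \frac{\log(\kappa d/\epsilon)}{\gamma}\Big\}\Big).$$

Both lower bounds come from the non-asymptotic Theorem 3.1, which also covers eigenspaces and parallel queries. In (a), $\kappa$ may grow arbitrarily slowly. Some lower bound on $\kappa$ is necessary, because for normal $M$ a Krylov method applied to $M^*M$ attains the rate $\gamma^{-1/2}$.

**Comparison with the Deformed i.i.d. Model.** The main theorem of [4] excludes $\log d/(5\gamma)$ products with $M$ at accuracy $\sqrt\gamma/2$. It assumes that $\gamma$ is fixed and that $d$ exceeds an unspecified threshold. In that setting we obtain $(1-o(1))\log d/(2\log\lambda)$, and our condition on the dimension is only $\gamma d\gtrsim\log d$. As noted in [4], the instance used there becomes easy once $M^*$ is available, and the two-sided theorem of that paper concerns the factors of a perturbation rather than an eigenvector. Our eigenvector bound holds with two-sided access.

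**Techniques.** A product with $N$ or $N^*$ costs one application of $P_F$. We compute the conditional law of $U$ given such applications and integrate by parts under it. This avoids the loss in the rate that comes with truncated likelihood ratios. To obtain the dependence on $\kappa$, we stretch a known subspace that is almost orthogonal to $U$, and we apply a packing argument to the conditional law.

**Related Work.** Simchowitz, El Alaoui and Recht [14] proved the lower bound $\Omega(r\log d/\sqrt\gamma)$ for $r$ eigenvectors of a symmetric matrix in high dimension. The idea of using a regularized determinant to gain the factor $r$ is theirs.

The method of tracking the unobserved part of a random matrix appears for Wishart matrices in Braverman, Hazan, Simchowitz and Woodworth [2], and for Haar matrices in Dereziński, Epperly and Meyer [8]. Zhang et al. [16] apply it to a hidden null space and determine the complexity of low-rank approximation up to logarithms. In their model the reduced null space stays uniformly distributed, whereas ours has a determinantal weight. The trace estimate in Section 6.3 is analogous to their overlap bound.

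Another approach reduces adaptive algorithms to block Krylov methods [5, 1]. It gives two-sided lower bounds for linear systems within a factor of four [8], and one-sided bounds for normal linear systems up to constants [3]. The spectral analysis of $N$ uses the classical theory of two subspaces [11], as in Szegedy's product of two reflections [15]. We know of no earlier lower bound for asymmetric eigenvector approximation that attains the constant of the power method.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $P_V$ for the orthogonal projector onto $V$, and $V\ominus W=V\cap W^\perp$. In matrix formulas a subspace stands for any orthonormal basis of it. The Grassmannian $\mathrm{Gr}(r,V)$ and the unit sphere $\mathbb S(V)$ carry their uniform measures. For subspaces of equal dimension we use the metric $\operatorname{dist}(V,W)=\|(I-P_W)P_V\|$.

Eigenvalues are ordered by decreasing modulus, and $\kappa(M)$ is the least condition number of an eigenvector matrix of $M$. Constants in $O(\cdot)$ are absolute. Throughout,
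$$\gamma\in(0,\tfrac12],\qquad \lambda=\frac1{1-\gamma},\qquad \beta=\frac{\lambda^2-1}{\lambda^2+1}\in[\gamma,\tfrac35].$$

## 2. Random Matrices with a Planted Intersection

**Definition** (Planted pair). Let $d=2h$, let $E\subset\mathbb R^d$ be a fixed subspace of dimension $h-k>r$ with $k\ge1$, and let $\psi$ be a probability density on $\mathrm{Gr}(r,E)$. Draw $U\sim\psi$. Then draw $F$ uniformly among the $h$-dimensional subspaces containing $U$. We call $(E,F)$ a *planted pair*, and call it *uniform* if $\psi\equiv1$. Its matrix is
$$N=(2P_F-I)(\lambda P_E-\lambda^{-1}P_{E^\perp}).$$

Almost surely $E\cap F=U$. The first theorem describes the spectrum and is proved in Section 5.

**Theorem 2.1.** *For each $\eta\in(0,1/100]$ there is $c>0$ with the following property. Suppose that $r+\log d\le c\gamma d$ and $k=\lceil(1+3\eta)\beta h\rceil$. Then, for any $\psi$, with probability at least $1-\eta$:*

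1. *$N=\lambda I$ on $U$, and the largest modulus of the other $d-r$ eigenvalues is $1$;*
2. *$\kappa(N)\le\kappa_0:=4/\sqrt\eta$;*
3. *$\operatorname{dist}(x,U)\le\frac2\gamma\operatorname{dist}(x,F)$ for all $x\in E$.*

Next consider a deterministic procedure that adaptively queries $v\mapsto P_Fv$, and let $\mathsf Z_t$ be its history after $t$ queries. Let $F_t$ and $G_t$ be the spans of the projections of these queries onto $F$ and $F^\perp$. Put
$$H_t=(F_t\oplus G_t)^\perp,\qquad E_t=E\cap G_t^\perp,\qquad h_t=h-t,\qquad \Gamma_t=U^*P_{H_t}U .$$
Since $P_F$ is known on $F_t\oplus G_t$, we always take the next query to be a unit vector in $H_t$. Note that $U\subset E_t$, and that $x-P_{H_t}x\in F_t$ for $x\in E_t$.

**Theorem 2.2.** *Let $t<\dim E-r$. Almost surely $\dim F_t=\dim G_t=t$, $\dim E_t=h_t-k$, and $P_{H_t}$ is injective on $E_t$. Given $\mathsf Z_t$, the subspace $U$ has density proportional to*
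$$\psi(U)\det(U^*P_{H_t}U)^{-h_t/2}\quad\text{on }\mathrm{Gr}(r,E_t).\tag{1}$$
*Given $\mathsf Z_t$ and $U$, the subspace $F\cap H_t$ is uniform among the $h_t$-dimensional subspaces of $H_t$ containing $P_{H_t}U$.*

A *round of size $b$* starting at time $t$ chooses a $b$-dimensional subspace $V\subset H_t$ and learns $P_F$ on $V$. It can be carried out by $b$ successive queries. For $\omega\ge1$ we measure progress by
$$\Phi_t=\det\big(I+\omega(\Gamma_t^{-1}-I)\big),\qquad\Phi_0=1 .$$

**Theorem 2.3.** *Let the pair be uniform, let $\min\{r,b\}=1$, and put $w=(rb+2)\omega$. If $h_t-k>w+b$, then every round of size $b$ satisfies*
$$\mathbb E[\Phi_{t+b}\mid\mathsf Z_t]\le\Big(1+\frac{2h_t-r-b-1}{h_t-r-b-1}\cdot\frac{k+w}{h_t-k-w}\Big)\,\mathbb E[\Phi_t\mid\mathsf Z_t].$$

Theorems 2.2 and 2.3 are proved in Section 6. When $t\ll h$ and $w\ll k$, the factor above is about $(h+k)/(h-k)$. For the value of $k$ in Theorem 2.1 this is about $\lambda^2$, which is the reason the leading constant is sharp.

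## 3. Application: Eigenvector Approximation Lower Bounds

### 3.1 The Setting and the Main Theorem

Let $\mathcal M$ be the class of real diagonalizable $d\times d$ matrices with $\lambda_r(M)\ne0$, $|\lambda_{r+1}(M)|\le(1-\gamma)|\lambda_r(M)|$ and $\kappa(M)\le\kappa$. Let $\mathcal V(M)\subset\mathbb R^d$ be the invariant subspace of the top $r$ eigenvalues. Let $\mathcal M_0\subset\mathcal M$ be the subclass in which these eigenvalues are equal. For $r=1$ the two classes coincide.

**Query model.** In each of $T$ rounds, a randomized adaptive algorithm chooses $b$ real vectors. For each vector $v$ it receives either $Mv$ or $M^*v$, as it prefers. It then outputs an $r$-dimensional subspace $\hat V$, and it *succeeds* if $\operatorname{dist}(\hat V,\mathcal V(M))\le\epsilon$.

We assume $\min\{r,b\}=1$ and $rb\le d$. Thus we count single products for any $r$, or parallel rounds for one eigenvector. The complex queries of [4] are covered by $b=2$, and its two-sided queries by $b=4$.

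**Theorem 3.1** (Main theorem). *There is an absolute constant $\epsilon_0>0$, and for every $\eta\in(0,1)$ there is $c>0$, such that the following holds. Let $\gamma,\epsilon\in(0,1/2]$, $\kappa\ge1/c$ and $rb+\log d\le c\gamma d$. Put $\kappa_*=\max\{1,\gamma^{7/2}\kappa\}$ if $\epsilon\le\epsilon_0$, and $\kappa_*=1$ otherwise. Then there is a random matrix $M\in\mathcal M_0$, with eigen-gap exactly $\gamma$, on which every algorithm with*
$$T\le\min\Big\{\frac{cd}b,\ (1-\eta)\,\frac r{\log\lambda}\,\log\Big(\frac{\kappa_*}\epsilon\sqrt{\frac{\gamma d}{rb}}\Big)\Big\}\tag{2}$$
*succeeds with probability at most $\eta$.*

Let $Q(\cdot)$ be the least number of rounds that gives success probability $2/3$ on every matrix of a class, and put
$$L=\log\Big(\frac\kappa\epsilon\sqrt{\frac d{rb}}\Big).$$
The following corollary contains Theorem 1.1. It is proved in Section 4.

**Corollary 3.2.** *(a) Along any sequence of parameters with $\kappa\to\infty$, $\epsilon\le\epsilon_0$, $\log(1/\gamma)=o(L)$ and $rbL/\gamma=o(d)$,*
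$$Q(\mathcal M_0)=(1+o(1))\,rL/\log\lambda .$$
*(b) There is an absolute constant $c'>0$ such that, if $b=1$, $r\le c'd$, $\kappa\ge1/c'$ and $\epsilon\le c'\sqrt\gamma$, then both $Q(\mathcal M_0)$ and $Q(\mathcal M)$ are $\Theta(\min\{d,rL/\gamma\})$.*

### 3.2 Proof Roadmap: Reduction

It suffices to prove Theorem 3.1 for $\eta$ below a small absolute constant, with $O(\eta)$ in place of $\eta$ in the conclusion. The constant $c=c(\eta)$ is chosen last. We may assume $d=2h$: for odd $d$, append a zero row and column and project the output onto the first $d-1$ coordinates. Set
$$k=\lceil(1+3\eta)\beta h\rceil,\qquad D=\frac{\gamma d}{rb}\ge\frac1c,\qquad\omega=\frac{\eta k}{rb+2}\ge\frac{\eta D}6\ge1 .$$
Then $\gamma h\le k\le2h/3$.

The hard matrix is $M=\Sigma N\Sigma^{-1}$, where $\Sigma$ is deterministic and has condition number at most $\kappa/\kappa_0$. On the event of Theorem 2.1, $M$ lies in $\mathcal M_0$, its eigen-gap is $\gamma$, and $\mathcal V(M)=\Sigma U$. Conditioning on that event multiplies probabilities by at most $1/(1-\eta)$. So it is enough to show, without conditioning, that
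$$\mathbb P\big(\operatorname{dist}(\hat V,\Sigma U)\le\epsilon\big)=O(\eta).\tag{3}$$

### 3.3 Proof Roadmap: Observations

**Observation 1.** By conditioning on its random seed, we may assume that the algorithm is deterministic.

**Observation 2.** Since $E$ and $\Sigma$ are known, one application of $P_F$ simulates a product with $M$ or with $M^*$. The algorithm is therefore a procedure of the kind described in Section 2, with rounds of size $b$.

**Observation 3.** With $r$ further rounds we can query a basis of $\hat V$. Afterwards $\hat V\perp H_t$, so $\|P_{H_t}P_U\|\le\operatorname{dist}(\hat V,U)$.

### 3.4 Proof Roadmap: Estimation

For a sufficiently large absolute constant $C_0$, define
$$T(\rho)=(1-C_0\eta)\frac r{\log\lambda}\log\frac{\sqrt D}\rho .$$

**Proposition 3.3.** *Consider a uniform planted pair whose known subspace has dimension $h-k'$, where $k\le k'\le(1+\eta)k$. If $0<\rho\le1/2$, $bT\le\eta h$ and $T\le T(\rho)$, then $\mathbb P(\|P_{H_{bT}}P_U\|\le\rho)\le\eta$.*

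*Proof.* Here $w=\eta k$ and $h_t\ge(1-\eta)h$. The factor in Theorem 2.3 is therefore at most
$$1+(1+O(\eta))\frac{2\beta}{1-\beta}=1+(1+O(\eta))(\lambda^2-1)\le\lambda^{2+O(\eta)} .$$
For large $C_0$ this gives $\mathbb E\Phi_{bT}\le(D/\rho^2)^{(1-\eta)r}$. On the event in question, every eigenvalue of $\Gamma_{bT}^{-1}$ is at least $\rho^{-2}$, so
$$\Phi_{bT}\ge\Big(\frac{\omega}{2\rho^2}\Big)^r\ge\Big(\frac{\eta D}{12\rho^2}\Big)^r .$$
By Markov's inequality the event has probability at most $(12\eta^{-1}D^{-\eta})^r$, which is at most $\eta$ for small $c$. ∎

The next proposition supplies the dependence on $\kappa$. It is proved in Section 6.3.

**Proposition 3.4.** *There are an absolute constant $\epsilon_0>0$ and a constant $C_1=C_1(\eta)\ge1$ with the following property. Let $\epsilon\le\epsilon_0$, $\gamma^{7/2}\kappa\ge C_1$ and $\rho=C_1\epsilon/(\gamma^{7/2}\kappa)$. Then $\psi$ and $\Sigma$ can be chosen so that (3) holds for every algorithm with $bT\le cd$ and $T\le T(\rho)$.*

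*Proof of Theorem 3.1.* Suppose that (2) holds with $(C_0+2)\eta$ in place of $\eta$. Take $c$ so small that $\log(2C_1)\le\eta\log\sqrt D$.

If $\kappa_*\le C_1$, then $T+r\le T(\epsilon)$ and $b(T+r)\le\eta h$. Take $\Sigma=I$ and $\psi\equiv1$. Observation 3 and Proposition 3.3 give (3).

If $\kappa_*>C_1$, then $\kappa_*/\epsilon=C_1/\rho$ with $\rho$ as in Proposition 3.4. Hence $T\le T(\rho)$, and that proposition gives (3). ∎

## 4. Upper Bounds: the Power Method

The upper bound is classical, and we include a proof to exhibit its constant. Fix $\eta\in(0,1)$. Let $p=b$ if $r=1$, and $p=\lfloor(1+\eta)r\rfloor$ otherwise. Draw a $d\times p$ standard Gaussian matrix $G$, and output the span $\hat V$ of the top $r$ left singular vectors of $M^jG$. This takes at most $(1+\eta)rj$ rounds and does not use $M^*$.

**Theorem 4.1.** *There is $C=C(\eta)$ such that this algorithm succeeds with probability at least $1-\eta$ on every $M\in\mathcal M_0$ when $j\ge(L+C)/\log\lambda$. The same holds on $\mathcal M$ when $j\ge(L+\log\kappa+C)/\log\lambda$.*

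*Proof.* Let $\Pi$ be the spectral projector onto $\mathcal V(M)$. Write $M^jG=A+B$, with $A=M^j\Pi G$ and $B=M^j(I-\Pi)G$. For $M\in\mathcal M_0$, the $r$-th singular value of $M^j\Pi$ is at least $|\lambda_r|^j$. By Lemma A.2, with probability at least $1-\eta$,
$$\sigma_r(A)\ge|\lambda_r|^j\sqrt{rb}/C',\qquad\|B\|\le C'\kappa|\lambda_{r+1}|^j\sqrt d ,$$
where $C'$ depends only on $\eta$. For $M\in\mathcal M$ the first bound loses a factor $\kappa$. The range of $A$ is $\mathcal V(M)$, and
$$\|(I-P_{\hat V})A\|\le\sigma_{r+1}(A+B)+\|B\|\le2\|B\| .$$
Hence $\operatorname{dist}(\hat V,\mathcal V(M))\le2\|B\|/\sigma_r(A)\le\epsilon$. ∎

*Proof of Corollary 3.2.* The upper bounds follow from Theorem 4.1 and the fact that $d$ products reveal $M$. For the lower bounds, let $L_*$ be the last logarithm in (2). When $\epsilon\le\epsilon_0$ we have $L_*\ge L-4\log(1/\gamma)$.

(a) We have $rbL\ge\frac{rb}2\log\frac{4d}{rb}=\Omega(rb+\log d)$. So for every fixed $\eta$ the hypotheses of Theorem 3.1 eventually hold, and the minimum in (2) is its second term. Finally, $L_*\ge(1-o(1))L$.

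(b) Let $c$ be the constant of Theorem 3.1 for $\eta=1/2$. If $r+\log d\le c\gamma d$, then $L_*\ge\log(1/\epsilon)\ge\frac12\log(1/\gamma)$. Thus $L\le9L_*$, and the claim follows.

Otherwise put $\gamma'=(r+\log d)/(cd)$, which lies in $(\gamma,1/2]$ for small $c'$. Matrices with eigen-gap $\gamma'$ belong to our class. Since $\epsilon\le\sqrt{\gamma'}$, Theorem 3.1 gives the lower bound $\Omega(\min\{d,\ r\log(d/r)/\gamma'\})=\Omega(d)$. ∎

## 5. Missing Proofs for the Spectrum

We prove Theorem 2.1. Condition on $U$, and let $\phi_1,\dots,\phi_n$, with $n=h-k-r$, be the principal angles between $E\ominus U$ and $F\ominus U$.

**Lemma 5.1.** *Under the hypotheses of Theorem 2.1, with probability at least $1-\eta$ we have $\sin2\phi_i\ge(1-\eta)k/h$ for all $i$.*

*Proof.* The cosines of the angles are distributed as the singular values of the matrix $B$ in Lemma A.1 with $(a_1,a_2)=(k,k+r)$. The sines correspond to $(a_1,a_2)=(k+r,k)$. We treat both cases together. The matrix $B^{-1}$ is lower triangular, and for $i\ge j$,
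$$|(B^{-1})_{ij}|=\frac1{c_js_i'}\prod_{l=j+1}^i\frac{s_l}{c_l}\cdot\frac{c'_{l-1}}{s'_{l-1}} .$$
The factors in this product are independent.

Fix a small $\alpha=\alpha(\eta)$ and put $q=\lfloor\alpha k\rfloor$. For small $c$ we have $r\le\alpha k$ and $k\le2h/3$. If $X\sim\mathrm{Beta}(x/2,y/2)$ with $x>2q$, the Beta integral gives
$$\mathbb E\Big(\frac{1-X}X\Big)^q\le\Big(\frac{y+2q}{x-2q}\Big)^q,\qquad\mathbb EX^{-q}\le\Big(\frac{x+y}{x-2q}\Big)^q .$$
Since all indices are at most $h-k$, it follows that
$$\Big\|\frac{s_lc'_{l-1}}{c_ls'_{l-1}}\Big\|_{L^{2q}}^2\le\frac{l+k+r+2q}{l+k-2q}\cdot\frac{l+2q}{l+2k-2q}\le1-\frac{(2-O(\alpha))k}{h+k}=:\vartheta^2,$$
$$\|1/c_j\|_{L^{2q}}^2\le2+O(\alpha),\qquad\|1/s_i'\|_{L^{2q}}^2\le(1+O(\alpha))\frac{2h}{h+k}.$$
Apply Markov's inequality to each entry. Outside an event of probability $d^2(1+\alpha)^{-2q}$, which is at most $\eta/2$ for small $c$, we have
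$$|(B^{-1})_{ij}|\le(1+O(\alpha))\frac{2\sqrt h}{\sqrt{h+k}}\,\vartheta^{i-j}\qquad\text{for all }i\ge j.$$
Sum over the diagonals and use $1-\vartheta\ge(1-O(\alpha))\big(1-\sqrt{(h-k)/(h+k)}\big)$. This gives
$$\sigma_{\min}(B)\ge(1-O(\alpha))\frac{\sqrt{h+k}-\sqrt{h-k}}{2\sqrt h}=(1-O(\alpha))\sin\phi_*,$$
where $\phi_*\in(0,\pi/4)$ satisfies $\sin2\phi_*=k/h$. This bounds both $\sin\phi_i$ and $\cos\phi_i$ from below, so $\sin2\phi_i\ge(1-O(\alpha))k/h$. ∎

*Proof of Theorem 2.1.* On the event of Lemma 5.1, $\sin2\phi_i\ge(1+\eta)\beta$ for every $i$. In particular $\sin\phi_i\ge\gamma/2$, which is statement 3.

The principal vectors split $\mathbb R^d$ orthogonally into $U$, one plane for each angle $\phi_i$, and a subspace of $E^\perp$. Each summand is invariant under $P_E$ and $P_F$ [11]. On $U$ we have $N=\lambda I$. On the last summand $N$ is symmetric, with eigenvalues $\pm1/\lambda$. On a plane with angle $\phi$,
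$$N=\begin{pmatrix}\lambda\cos2\phi&-\lambda^{-1}\sin2\phi\\ \lambda\sin2\phi&\lambda^{-1}\cos2\phi\end{pmatrix}.$$
This block has determinant one, so it preserves the quadratic form
$$\det(x,Nx)=\sin2\phi\,(\lambda x_1^2+\lambda^{-1}x_2^2)-(\lambda-\lambda^{-1})\cos2\phi\;x_1x_2 .$$
We have $|\cos2\phi|\le\sqrt{1-\beta^2}=2\lambda/(\lambda^2+1)$. So the second term is at most $\beta(\lambda x_1^2+\lambda^{-1}x_2^2)$ in absolute value. The form is therefore positive definite, with condition number at most $\lambda^2(2+\eta)/\eta\le16/\eta$. Conjugating the block by the square root of this form makes it orthogonal. This proves statements 1 and 2. ∎

## 6. Supplementaries for the Information Theoretic Lower Bound

### 6.1 Proof of Theorem 2.2

We use induction on $t$, the case $t=0$ being the definition. Fix $\mathsf Z_t$, write $H=H_t$ and $Y=P_HU$, and let $v\in\mathbb S(H)$ be the next query. Since $U$ has a density and $\dim P_HE_t>r$, we have $\sigma:=\|P_Yv\|^2<1$ almost surely. Put $v'=(v-P_Yv)/\sqrt{1-\sigma}$.

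Let $f$ and $g$ be the normalized projections of $v$ onto $F$ and $F^\perp$. The answer to the query is equivalent to $g$. With $s=\|P_Yf\|^2$, we have
$$\sigma=(1-(g^*v)^2)\,s,\qquad\det\Gamma_{t+1}=(1-s)\det\Gamma_t .\tag{4}$$

Given $U$, the subspace $F^\perp\cap H$ is uniform of dimension $h_t$ in $H\ominus Y$, which has dimension $2h_t-r$. Hence the law of $g$ is invariant under the orthogonal maps of $H\ominus Y$ fixing $v'$. Also $g^*v'>0$ and
$$x:=(g^*v')^2\sim\mathrm{Beta}\big(\tfrac{h_t}2,\tfrac{h_t-r}2\big).$$
For a uniform unit vector, the corresponding law is $\mathrm{Beta}(\frac12,\frac{2h_t-r-1}2)$. So the density of $g$ on $\mathbb S(H\ominus Y)$ is a constant multiple of
$$\mathbf 1_{\{g^*v>0\}}\Big(\frac x{1-x}\Big)^{(h_t-1)/2}=\mathbf 1_{\{g^*v>0\}}\Big(\frac{(g^*v)^2}{1-(g^*v)^2}\Big)^{(h_t-1)/2}(1-s)^{-(h_t-1)/2},\tag{5}$$
and the constant does not depend on $U$.

In particular, $f$ and $g$ are well defined, $s<1$, and $P_{E_t}g\ne0$ almost surely. This gives the dimension statements. The kernel of $P_{H_{t+1}}$ on $E_{t+1}$ lies in $E\cap F=U$, and it is trivial by (4).

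To condition on $g$, we use the identity
$$\int_{\mathrm{Gr}(r,E_t)}\int_{\mathbb S(H\cap U^\perp)}\frac{\varphi(U,g)}{\sqrt{\det\Gamma_t}}\,dg\,dU=\text{const}\cdot\int_{\mathbb S(H)}\int_{\mathrm{Gr}(r,E_t\cap g^\perp)}\frac{\varphi(U,g)}{\|P_{E_t}g\|^r}\,dU\,dg .$$
It suffices to check this for continuous $\varphi$ with compact support in $\{\det\Gamma_t>0,\ P_{E_t}g\ne0\}$. For such $\varphi$, both sides are constant multiples of
$$\lim_{\delta\to0}\delta^{-r}\iint\varphi\,\mathbf 1_{\{\|U^*g\|\le\delta\}}\,dU\,dg,$$
computed in the two orders of integration.

Combining the identity with (1), (4) and (5), the density of $U$ given $g$ is proportional to
$$\psi(U)\,(\det\Gamma_t)^{-h_t/2+1/2}(1-s)^{-(h_t-1)/2}=\psi(U)\,(\det\Gamma_{t+1})^{-h_{t+1}/2}.$$
Finally, given $U$ and $g$, the law of $F\cap H$ is invariant under the orthogonal maps of $H$ that fix $Y$, $f$ and $g$ pointwise. This proves the last assertion. ∎

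### 6.2 Proof of Theorem 2.3

We first prove an inequality on the Grassmannian. Let $K\succeq0$ be an $n\times n$ matrix, and let $V\subset\mathbb R^n$ have dimension $b$, where $\min\{r,b\}=1$. For $Y\in\mathrm{Gr}(r,\mathbb R^n)$, choose a basis whose last $r-1$ columns are orthogonal to $V$, and put
$$X=Y^*KY,\qquad\Phi=\det(I+\omega X),\qquad\sigma=\|V^*Y\|^2,$$
$$p=\big[(I+\omega X)^{-1}\big]_{11},\qquad\xi=1+(\omega-1)p\in[1,\omega],\qquad\Delta=\frac{\Phi\xi\sigma}{1-\sigma}.$$
For $0\le s<1$, the matrix determinant lemma gives
$$\frac{\det\big(\omega(I+X)-(\omega-1)(I-se_1e_1^*)\big)}{\det(I-se_1e_1^*)}=\Phi+\frac{\Phi\xi s}{1-s}.\tag{6}$$

**Lemma 6.1.** *Let $Y$ have density proportional to $\det(I+X)^{k/2}$, and let $w=(rb+2)\omega<n$. Then*
$$\mathbb E\Delta\le\frac{k+w}{n-w}\,\mathbb E\Phi .$$

*Proof.* All expectations below are finite because $n>rb+2$.

**Case 1: $b=1$.** Let the unit vector $v$ span $V$. We first show that
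$$(n+2)\,\mathbb E[\Phi\xi\sigma]\le k\,\mathbb E[\Phi(1-\sigma)]+w\,\mathbb E\Phi.\tag{7}$$
We have $\sigma=v^*YY^*v$ and $\xi\sigma=v^*Y\big(I+(\omega-1)(I+\omega X)^{-1}\big)Y^*v$. The law of $Y$ and the value of $\Phi$ are invariant under sign changes in an eigenbasis of $K$. So $\mathbb E[\Phi\sigma]$ and $\mathbb E[\Phi\xi\sigma]$ are diagonal quadratic forms in $v$ in that basis. It therefore suffices to prove (7) when $Kv=\theta v$.

Write $Y=[\sqrt\sigma\,v+\sqrt{1-\sigma}\,y,\ Y^-]$, where $[y,Y^-]$ is an orthonormal frame in $v^\perp$. Under the uniform law, with expectation $\mathbb E_0$, the variable $\sigma\sim\mathrm{Beta}(\frac r2,\frac{n-r}2)$ is independent of this frame. Integration by parts in $\sigma$ gives
$$\mathbb E_0[(n\sigma-r)\varphi]=2\,\mathbb E_0[\sigma(1-\sigma)\,\partial_\sigma\varphi].\tag{8}$$

Let $X^-=(Y^-)^*KY^-$ and $u\ge0$. Since $v$ is an eigenvector of $K$, taking a Schur complement gives
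$$\det(I+uX)=\det(I+uX^-)\big(\sigma(1+u\theta)+(1-\sigma)\chi_u\big),$$
where $\chi_u>0$ does not depend on $\sigma$. Consequently
$$\ell_u:=\sigma(1+u\theta)\big[(I+uX)^{-1}\big]_{11}\le1,\qquad\sigma(1-\sigma)\,\partial_\sigma\log\det(I+uX)=\ell_u-\sigma .$$
The function $\Phi\xi=\Phi+(\omega-1)\det(I+\omega X^-)$ is positive and affine in $\sigma\in[0,1]$. Hence $\sigma\,\partial_\sigma\log(\Phi\xi)\le1$. Applying (8) to $\varphi=\det(I+X)^{k/2}\Phi\xi$ yields
$$(n+2)\,\mathbb E[\Phi\xi\sigma]\le k\,\mathbb E[\Phi\xi(\ell_1-\sigma)]+(r+2)\,\mathbb E[\Phi\xi].$$

The concave function $x\mapsto\omega x/(1+(\omega-1)x)$ maps $(I+\omega X)^{-1}$ to $(I+X)^{-1}$. Jensen's inequality therefore gives $[(I+X)^{-1}]_{11}\le\omega p/\xi$, and so
$$\xi\ell_1\le\sigma(1+\theta)\omega p=\ell_\omega+\sigma(\xi-1).$$
Thus $\xi(\ell_1-\sigma)\le1-\sigma$. Together with $\xi\le\omega$, this proves (7).

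Put $\Phi^+=\Phi+\Delta$ and $\nu=n+k$. Add $k\,\mathbb E[(1-\sigma)\Delta]$ to both sides of (7), and use $\Phi\le(1-\sigma)\Phi^+$. We obtain
$$\mathbb E\big[(1-\sigma)\big((\nu+2)\Delta-(k+w)\Phi^+\big)\big]\le0.\tag{9}$$

It remains to remove the factor $1-\sigma$. For $\tau\in[0,1)$, give $\mathbb R^n$ the inner product $I-\tau vv^*$. Keep the line $V$ and the quadratic form $I+K$, which still dominates the inner product. Put $z=(1-\tau)/(1-\tau\sigma)$. The quantities in (9) change as follows.

- The uniform measure acquires a density proportional to $(1-\tau\sigma)^{-n/2}$, by Lemma A.3. Also $\det(I+X)$ is divided by $1-\tau\sigma$.
- The quantity $1-\sigma$ becomes $(1-\sigma)/(1-\tau\sigma)$.
- The quantity $\Phi$ becomes (6) with $s=\tau\sigma$. The quantity $\Phi^+$ is the value of $\Phi$ for the degenerate inner product $I-vv^*$, so it is unchanged. Hence $\Delta$ becomes $z\Delta$.

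So (9) for the new inner product reads
$$\mathbb E\Big[\frac{1-\sigma}{(1-\tau\sigma)^{\nu/2+1}}\big((\nu+2)z\Delta-(k+w)\Phi^+\big)\Big]\le0 .$$
Multiply by $(1-\tau)^{\nu/2-1}$ and integrate over $\tau$. Since $dz=-(1-\sigma)(1-\tau\sigma)^{-2}d\tau$, we get
$$0\ge\mathbb E\int_0^1z^{\nu/2-1}\big((\nu+2)z\Delta-(k+w)\Phi^+\big)\,dz=2\,\mathbb E\Delta-\frac{2(k+w)}\nu\,\mathbb E\Phi^+ .$$
Rearranging proves the lemma in this case.

**Case 2: $r=1$.** Write $Y=(a+y)/\sqrt{1+\|a\|^2}$, with $a\in V$ and $y\in\mathbb S(V^\perp)$. Put
$$q=(a+y)^*(I+K)(a+y)=(1+\|a\|^2)(1+X).$$
Then $\Delta=\omega\|a\|^2(1+X)$. Given $y$, the vector $a$ has density proportional to $q^{k/2}(1+\|a\|^2)^{-(n+k)/2}$. Apply the divergence theorem to the field $a\,q^{k/2+1}(1+\|a\|^2)^{-(n+k)/2}$. The boundary term vanishes because $n>b+2$, so
$$(n+k)\,\mathbb E[\|a\|^2(1+X)]=b\,\mathbb Eq+(k+2)\,\mathbb E[q-1-y^*Ky-y^*Ka].$$
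Comparing the density at $a$ and at $-a$ shows that $\mathbb E[y^*Ka]\ge0$. Substituting $q=1+X+\|a\|^2(1+X)$ and multiplying by $\omega$, we obtain
$$(n-b-2)\,\mathbb E\Delta\le b\omega+(k+b+2)\,\omega\,\mathbb EX\le(k+w)\,\mathbb E\Phi .$$
Since $w\ge b+2$, the lemma follows. ∎

*Proof of Theorem 2.3.* Fix $\mathsf Z_t$. Put $H=H_t$, $\mathcal Y=P_HE_t$ and $n=\dim\mathcal Y=h_t-k$. Let $\Lambda:\mathcal Y\to E_t$ be the inverse of $P_H$, and let $K=\Lambda^*\Lambda-I\succeq0$.

For the subspace $Y=P_HU$, the matrix $I+Y^*KY$ is similar to $\Gamma_t^{-1}$, so $\Phi_t=\Phi$. By (1) and Lemma A.3, $Y$ has density proportional to
$$(\det\Gamma_t)^{-(h_t-n)/2}=\det(I+X)^{k/2}\quad\text{on }\mathrm{Gr}(r,\mathcal Y).$$
Define $\sigma$, $\xi$ and $\Delta$ from the queried subspace $V\subset H$. Replacing $V$ by a $b$-dimensional subspace of $\mathcal Y$ containing $P_{\mathcal Y}V$ can only increase $\Delta$. So the bound of Lemma 6.1 applies, and $\sigma<1$ almost surely.

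Now condition also on $U$. Write $V=\operatorname{span}(v)\oplus V^-$ orthogonally, with $V^-\perp Y$ and $\|v\|=1$. Put $v'=(v-P_Yv)/\sqrt{1-\sigma}$. By Theorem 2.2, the subspace $F'=F\cap H\cap(Y\oplus V^-)^\perp$ is uniform of dimension $h_t-r-b+1$ in $H\ominus(Y\oplus V^-)$. Hence
$$B:=\|P_{F'}v'\|^2\sim\mathrm{Beta}\big(\tfrac{h_t-r-b+1}2,\tfrac{h_t}2\big),\qquad\mathbb E\frac1B=\frac{2h_t-r-b-1}{h_t-r-b-1}.$$

The space $P_FV$ is the orthogonal sum of $P_FV^-$, which is orthogonal to $Y$, and the line through $P_Yv+\sqrt{1-\sigma}\,P_{F'}v'$. Therefore
$$Y^*P_{H_{t+b}}Y=I-se_1e_1^*,\qquad\frac s{1-s}=\frac\sigma{(1-\sigma)B}.$$
Computing $\Phi_{t+b}$ in the basis $\Lambda Y$ of $U$ and using (6) gives $\Phi_{t+b}=\Phi+\Delta/B$. Taking expectations completes the proof. ∎

### 6.3 Proof of Proposition 3.4

**The instance.** Put $n_0=\dim E$ and $m=\lfloor\eta k\rfloor$. For small $c$ we have $\eta\gamma d/4\le m\le\eta d$, and $m/r$ is as large as we need. Fix an $m$-dimensional subspace $S\subset E$, let $E^\circ=E\ominus S$, and set
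$$\mu=\frac\kappa{\kappa_0},\qquad\Sigma=I+(\mu-1)P_S,\qquad\zeta=\frac\epsilon{\epsilon_0\mu},\qquad\sin\theta=\frac\zeta7\sqrt{\frac{n_0-m}m},\qquad\varrho=\frac{\gamma\rho}3 .$$
We have $\rho\le\epsilon$, $\mu\zeta\le1$ and $\zeta=\kappa_0\gamma^{7/2}\rho/(\epsilon_0C_1)$. So for large $C_1$ the angle $\theta$ is well defined, and
$$\sin\theta\le\frac{\gamma^{3/2}}{60},\qquad\frac{60\,\zeta}{\gamma^{3/2}\varrho}\le\frac md .\tag{10}$$

Let $W:S\to E^\circ$ be a uniformly random isometric embedding. Let $R$ rotate $Wx$ towards $x$ by the angle $\theta$ for every $x\in S$, and fix $E^\circ\ominus WS$. Put $E'=RE^\circ$, so that $\operatorname{dist}(E',E^\circ)=\sin\theta$. We draw $U$ uniformly from $\mathrm{Gr}(r,E')$.

For a uniform basis of $U$, the matrix $A=S^*U$ is $\sin\theta$ times an $m\times r$ corner of a Haar matrix of order $n_0-m$. The law of this basis is invariant under the orthogonal group of $E^\circ$. So, given $A$, it has the same conditional law as a uniform frame in $E$. By Lemma A.4, $U$ has the density
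$$\psi(U)\propto\mathbf 1_{\{\|A\|<\sin\theta\}}\det\Big(I-\frac{A^*A}{\sin^2\theta}\Big)^{(n_0-2m-r-1)/2}\det(I-A^*A)^{-(n_0-m-r-1)/2}\tag{11}$$
on $\mathrm{Gr}(r,E)$. Thus $(E,F)$ is a planted pair with density $\psi$. Given $E'$, the pair $(E',F)$ is a uniform planted pair with $k+m$ in place of $k$.

Let $t=bT$ and $H=H_t$.

**Lemma 6.2.** *With probability $1-O(\eta)$ the following hold.*

*(A) $\|P_SP_U\|\le\zeta$.*

*(B) The restriction of $P_H$ to $E_t$ has at most $r-1$ singular values that are at most $\varrho$.*

*(C) There is a subspace $\mathcal D_0\subset E_t$ of dimension at least $m/2$ on which $\|P_S\delta\|\ge\gamma^{3/2}\|\delta\|/60$.*

*Proof.* Statement (A) follows from Lemma A.4. For (B) and (C) we intersect the events found below with the event of Theorem 2.1.

*Statement (B).* Apply Proposition 3.3 conditionally on $E'$. With probability at least $1-\eta$ we have $\|P_HP_U\|>\rho$. Suppose that $\|P_Hx\|\le\varrho\|x\|$ on an $r$-dimensional subspace $\tilde U\subset E_t$. Since $\operatorname{dist}(x,F)\le\|P_Hx\|$ for $x\in E_t$, Theorem 2.1 gives $\operatorname{dist}(\tilde U,U)\le2\varrho/\gamma$. Then $\|P_HP_U\|\le\varrho+2\varrho/\gamma\le\rho$, a contradiction.

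*Statement (C).* Let $J=(E'+F)^\perp$, which has dimension $\ell=k+m+r$. For $j\le t$, put
$$E_j'=E'\cap G_j^\perp,\qquad\mathcal Y_j=P_{H_j}E_j',\qquad J_j=H_j\ominus\big(\mathcal Y_j+(F\cap H_j)\big).$$
Since $\mathcal Y_j\cap F=P_{H_j}U$, the space $J_j$ also has dimension $\ell$. By Theorem 2.2, given $(E',U,\mathsf Z_j)$ it is uniform in $H_j\ominus\mathcal Y_j$, a space of dimension at least $h_j$. Moreover $P_{H_j}J\subset J_j$. Indeed, if $y\in J$ and $x\in E_j'$, then $y\perp F$ and $x\perp G_j$, so $\langle P_{H_j}y,P_{H_j}x\rangle=\langle y,x\rangle=0$.

We first show that most of $J$ remains unexplored. Let $g$ and $v'$ be the vectors of Section 6.1 for query $j+1$. Then
$$\|P_Jg\|\le\|P_{J_j}g\|=\frac{\|P_{J_j}v'\|}{\|P_{F^\perp}v'\|}.$$
The squared numerator has mean at most $\ell/h_j$. The squared denominator has law $\mathrm{Beta}(\frac{h_j}2,\frac{h_j-r}2)$, so by Chebyshev's inequality it is below $1/4$ with probability $O(1/d)$. Since also $\|P_Jg\|\le1$, we get $\mathbb E\|P_Jg\|^2=O(\ell/d)$. Summing over the queries gives, for small $c$,
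$$\mathbb E\operatorname{tr}(P_JP_{G_t})=O(c\ell)\le\eta m/4 .$$
With probability at least $1-\eta$ this trace is at most $m/4$. Then $J$ has a subspace $J'$ of codimension at most $m/2$ on which $\|P_Hy\|^2\ge\|y\|^2/2$.

Next, the space $\mathcal H=P_HE_t\ominus\mathcal Y_t$ has dimension $m$ and is determined by $(E',\mathsf Z_t)$. By Lemma A.4 and $\ell\ge\gamma d/2$, with probability at least $1-\eta$,
$$\|P_{J_t}x\|\ge\sqrt\gamma\,\|x\|/10\qquad\text{for all }x\in\mathcal H .$$
The subspace $\mathcal H'=\{x\in\mathcal H:P_{J_t}x\in P_HJ'\}$ has dimension at least $m/2$. For $x\in\mathcal H'$, write $P_{J_t}x=P_Hy$ with $y\in J'$. Then $\langle y,x\rangle=\|P_{J_t}x\|^2$ and $\|y\|\le\sqrt2\,\|P_{J_t}x\|$. Hence $\|P_Jx\|\ge\sqrt\gamma\,\|x\|/15$.

Finally, let $\Lambda$ be the inverse of $P_H$ on $E_t$, and put $\delta=(I-P_U)\Lambda x\in E_t$. Then $\delta-x\in F$. So $P_J\delta=P_Jx$, and $\|\delta\|\le2\|x\|/\gamma$ by Theorem 2.1. The map $x\mapsto\delta$ is thus injective on $\mathcal H'$, and
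$$\|P_S\delta\|\ge\operatorname{dist}(\delta,E')-\sin\theta\,\|\delta\|\ge\|P_J\delta\|-\sin\theta\,\|\delta\|\ge\Big(\frac{\gamma^{3/2}}{30}-\sin\theta\Big)\|\delta\|.$$
By (10), its image can be taken as $\mathcal D_0$. ∎

**The packing argument.** Statements (B) and (C) depend only on $\mathsf Z_t$. Fix a history satisfying both. Let $\hat V$ be the output, let $\mathbb Q$ be the conditional law (1), and put
$$\mathcal S=\{U\in\mathrm{Gr}(r,E_t):\ \|P_SP_U\|\le\zeta,\ \operatorname{dist}(\Sigma U,\hat V)\le\epsilon\}.$$
By Lemma 6.2 it suffices to show that $\mathbb Q(\mathcal S)\le e^{-m}$. We will construct many disjoint copies of $\mathcal S$ of comparable measure. Note that $\|\Sigma u\|\le\sqrt2\,\|u\|$ whenever $u\in U\in\mathcal S$.

Assume that $\mathcal S$ is nonempty, and fix $U^0\in\mathcal S$. Choose a unit vector $a\in U^0$ orthogonal to the right singular vectors of the small singular values in (B). Then
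$$|a^*x|\le\|P_Hx\|/\varrho\qquad\text{for all }x\in E_t.\tag{12}$$
For every $U\in\mathcal S$ we have $\operatorname{dist}(a,U)\le\operatorname{dist}(\Sigma a,\Sigma U)\le3\epsilon$, and so $\|P_Ua\|\ge1/2$.

Let
$$\mathcal D=\{\delta\in\mathcal D_0:\ \delta\perp a,\ \Sigma\delta\perp\hat V\},\qquad\Theta_\delta=I+\delta a^* .$$
Then $\dim\mathcal D\ge m/2-r-1\ge m/4$. The maps $\Theta_\delta$ preserve $E_t$, have determinant one, and satisfy $\Theta_\delta\Theta_{\delta'}=\Theta_{\delta+\delta'}$. Call $\delta\in\mathcal D$ *small* if $\|P_S\delta\|\le\zeta$. By (C) and (10), a small $\delta$ has $\|\delta\|\le\varrho m/d$.

*Comparable measure.* Let $\delta$ be small and $\Theta=\Theta_\delta$. By (1) and Lemma A.3,
$$\mathbb Q(\Theta\mathcal S)=\int_{\mathcal S}\frac{\psi(\Theta U)}{\psi(U)}\,\det(U^*\Theta^*\Theta U)^{k/2}\Big(\frac{\det(U^*\Theta^*P_H\Theta U)}{\det(U^*P_HU)}\Big)^{-h_t/2}d\mathbb Q(U).$$
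The rank-one map $\delta a^*$ has norm at most $m/d$ in the Euclidean norm. By (12), the same holds in the norm $\|P_H\cdot\|$ on $E_t$. Since $\Theta$ fixes the hyperplane $U\cap a^\perp$ of $U$, it changes volume on $U$ by a factor in $[1-m/d,\,1+m/d]$ in either norm. The last two factors of the integrand are therefore at least $e^{-O(m)}$.

For the first factor, both $\|P_SP_U\|$ and $\|P_SP_{\Theta U}\|$ are at most $3\zeta$, and $(3\zeta/\sin\theta)^2=O(m/d)$. So for both subspaces the matrices in (11) have eigenvalues in $[1-O(m/d),1]$. By interlacing, each determinant in (11) is within a factor $1-O(m/d)$ of the corresponding determinant on the common hyperplane $U\cap a^\perp$. Hence $\psi(\Theta U)/\psi(U)\ge e^{-O(m)}$. We conclude that
$$\mathbb Q(\Theta_\delta\mathcal S)\ge e^{-C_2m}\,\mathbb Q(\mathcal S)\tag{13}$$
for an absolute constant $C_2$ that does not depend on $\epsilon_0$.

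*Disjointness.* Suppose that $\delta,\delta'$ are small and that $\Theta_\delta\mathcal S$ meets $\Theta_{\delta'}\mathcal S$. Then $U'=\Theta_{\delta-\delta'}U$ for some $U,U'\in\mathcal S$. Take a unit vector $u\in U$ with $a^*u\ge1/2$, and let $u'=u+(a^*u)(\delta-\delta')\in U'$. Since $\|u'\|\le2$ and $\Sigma(\delta-\delta')\perp\hat V$,
$$\tfrac12\|\Sigma(\delta-\delta')\|\le\|(I-P_{\hat V})\Sigma(u'-u)\|\le\epsilon\big(\|\Sigma u'\|+\|\Sigma u\|\big)\le5\epsilon .$$
Thus $\|P_S(\delta-\delta')\|\le10\epsilon/\mu=10\epsilon_0\zeta$.

The small vectors form a ball of radius $\zeta$ in the norm $\|P_S\cdot\|$ on $\mathcal D$. By comparing volumes, this ball contains at least $(10\epsilon_0)^{-m/4}$ points at mutual distance greater than $10\epsilon_0\zeta$. The corresponding copies of $\mathcal S$ are disjoint. By (13),
$$\mathbb Q(\mathcal S)\le e^{C_2m}(10\epsilon_0)^{m/4}\le e^{-m}$$
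for a sufficiently small absolute constant $\epsilon_0$. ∎

## 7. Summary

We have introduced a random matrix whose top eigenspace is the planted intersection of two subspaces, and computed its conditional law under adaptive queries. The resulting lower bound holds with access to both $M$ and $M^*$. At accuracy $\epsilon\lesssim\sqrt\gamma$, it determines the order of the complexity jointly in $d$, $\gamma$, $\epsilon$, $\kappa$ and $r$. In the regime of Corollary 3.2(a), it shows that the power method has the optimal leading constant.

Our upper and lower bounds differ by a power of $\gamma$ inside the logarithm. The leading constant therefore remains open when $\log(1/\gamma)$ is comparable to $L$. It also remains open when the number of products is proportional to $d$.

## Appendix A. Technical Lemmas

**Lemma A.1** (Bidiagonal Jacobi model, real case [10]). *Let $a_1,a_2\ge0$ be integers. Take independent nonnegative variables with*
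$$c_j^2\sim\mathrm{Beta}\big(\tfrac{a_1+j}2,\tfrac{a_2+j}2\big)\ \ (1\le j\le n),\qquad(c_j')^2\sim\mathrm{Beta}\big(\tfrac j2,\tfrac{a_1+a_2+1+j}2\big)\ \ (1\le j<n).$$
*Put $s_j=(1-c_j^2)^{1/2}$, $s_j'=(1-(c_j')^2)^{1/2}$ and $s_n'=1$. Let $B$ be the bidiagonal matrix with $B_{jj}=c_js_j'$ and $B_{j,j-1}=-s_jc_{j-1}'$. Its singular values have the same joint law as those of the first $n+a_1$ rows of a uniform orthonormal $n$-frame in $\mathbb R^{2n+a_1+a_2}$.*

**Lemma A.2** (Gaussian singular values [7, 13]). *Let $G$ be a $p\times q$ standard Gaussian matrix with $p\ge q$. With probability at least $1-2e^{-x^2/2}$, its singular values lie in $[\sqrt p-\sqrt q-x,\ \sqrt p+\sqrt q+x]$. Moreover, for each $\eta>0$ there is $c(\eta)>0$ such that $\sigma_q(G)\ge c(\eta)(\sqrt p-\sqrt{q-1})$ with probability at least $1-\eta$.*

**Lemma A.3** (Change of variables [6]). *Let $A$ be an invertible linear map between $n$-dimensional Euclidean spaces. The induced map $U\mapsto AU$ on $r$-dimensional subspaces has Jacobian $|\det A|^r\det(U^*A^*AU)^{-n/2}$.*

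**Lemma A.4** (Corners of Haar matrices). *Let $A$ be a $p\times q$ corner of a Haar orthogonal matrix of order $n$. If $p+q\le n$, then $A$ has density proportional to $\det(I-A^*A)^{(n-p-q-1)/2}$ on $\{\|A\|<1\}$. If $4q\le p$, then with probability at least $1-4e^{-p/32}$ all its singular values lie in $[\frac17\sqrt{p/n},\ 7\sqrt{p/n}]$.*

*Proof.* The density is classical [9]. For the second claim, write $A=G_1(G^*G)^{-1/2}$, where $G$ is an $n\times q$ Gaussian matrix and $G_1$ consists of its first $p$ rows. Apply Lemma A.2 to $G$ and $G_1$ with $x=\sqrt p/4$. ∎

## References

[1] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.

[2] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[3] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

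[4] K. Chen and Z. Zhang. The empirical spectral distribution of i.i.d. random matrices with random perturbations. arXiv:2410.21919, 2024.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 2024.

[6] Y. Chikuse. *Statistics on Special Manifolds*. Springer, 2003.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[8] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[9] M. L. Eaton. *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, 1989.

[10] A. Edelman and B. D. Sutton. The beta-Jacobi matrix model, the CS decomposition, and generalized singular value problems. *Foundations of Computational Mathematics* 8, 2008.

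[11] P. R. Halmos. Two subspaces. *Transactions of the American Mathematical Society* 144, 1969.

[12] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.

[13] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics* 62, 2009.

[14] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[15] M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.

[16] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
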